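\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ph}{\hat p}
\newcommand{\hin}{\underline{h}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\hfill$\bullet$}

\title{Iterative risk-constrained model predictive control can be exponentially slow even if every trajectory is stored}
\author{Claude}
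\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves lower bounds on the number of iterations needed by the distributionally robust iterative model predictive control scheme of Zolanvari and Cherukuri. That scheme deletes stored trajectories that fail the updated risk constraint. Its authors mention the alternative of keeping all trajectories and testing them again in each iteration. Our bounds hold for this alternative, and for every rule that builds the safe set from tails of past trajectories that pass the current test. For each horizon $K\ge2$, we construct linear tasks of fixed dimension, indexed by $m$, on which $m+1$ iterations bring the cost within a factor two of the optimum if the ambiguity sets are nested. Suppose instead that iteration $j$ uses a total variation ball of radius $\lambda j^{-1/2}$ around the empirical distribution. Then, for an explicit distribution on eight or more points and at any fixed confidence level, every such rule needs $e^{\Omega(m)}$ iterations. Keeping all trajectories attains $e^{O(m)}$. With a small constant radius, the goal is never reached with probability $1-O(1/m)$. We also give a lower bound for arbitrary consistent ambiguity sets and any finitely supported distribution with at least three atoms. It yields a superpolynomial slowdown for the usual total variation, Wasserstein, and Kullback--Leibler balls.
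\end{abstract}

\section{Introduction}

A controller that repeats a task can improve by building on its earlier executions. Learning model predictive control (MPC) does so by using previously visited states as terminal constraints~\cite{RB}. Zolanvari and Cherukuri~\cite{ZC} extended this idea to risk constraints under an unknown distribution. Their scheme enforces the constraints over an ambiguity set, recomputes that set after each iteration, and deletes the stored trajectories that no longer qualify as safe. They note that one could instead store all trajectories and test them again, at a higher computational price. We ask how much this, or any other way of selecting among stored trajectories, can achieve. The answer is that $n$ iterations may contain only about $\log n$ successive improvements, however much is stored.

\subsubsection*{Literature review}

For fixed constraints, cost monotonicity and optimality of learning MPC are studied in~\cite{RB,RLMFJ}. Constraints estimated along the iterations are treated in~\cite{BVB}. The scheme of~\cite{ZC} is recursively feasible and safe with high probability, and~\cite{ZC2} reduces its computational load. Its cost guarantee across iterations~\cite[Proposition V.3]{ZC} requires each ambiguity set to lie inside the preceding one. How to ensure this, and whether the iterations approach the optimum, are left open there. We know of no earlier lower bound for the variant that stores everything.

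Our analysis concerns monotone subsequences of a random walk. The closest work is that of Angel, Balka, and Peres~\cite{ABP}, who bound their length by $n^{1/2+o(1)}$ for centered walks of finite variance. The walk here has coordinates that sum to zero and is perturbed by the ambiguity radius, and the length can be as small as $\log n$. Our general bound adapts the covering argument behind Kaufman's dimension doubling theorem~\cite{Kau}, which was applied to restrictions of Brownian motion in~\cite{BP}. We combine it with a recursion over scales in the spirit of~\cite{ABP}. Our sharp bound uses a first-moment estimate for near self-intersections, of a kind going back to~\cite{ET}, and Perron's badly approximable vectors~\cite{Per}. We prove the versions that we need.

\subsubsection*{Setup and contributions}

Section~\ref{sec:problem} recalls the scheme and defines the admissible rules for retaining trajectories. Section~\ref{sec:task} constructs tasks, indexed by $m$, with linear dynamics, costs, and constraint functions. On these tasks, progress is governed by the longest chain of iterations along which all worst-case probabilities are nonincreasing.

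Section~\ref{sec:chains} bounds such chains by an \emph{energy} $\EE_n$, which measures how abruptly the ambiguity set moves relative to the empirical distribution. \emph{First}, for any distribution with $L\ge3$ atoms, the longest chain among $n$ iterations almost surely has length at most $n^{o(1)}(1+\EE_n)$. This holds simultaneously for all ambiguity sets. \emph{Second}, for an explicit distribution $p^\star$ with $L\ge8$ atoms and total variation balls with deterministic radii, its expected length is $O(\EE_n+\log n)$. \emph{Third}, this order is attained by the radii $\lambda j^{-\alpha}$ with $0<\alpha\le1/2$.

Section~\ref{sec:complexity} deduces the number of iterations needed to get within a factor two of the optimal cost. For $p^\star$ and total variation balls with radii $\theta_j$, the outcome is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Ambiguity sets & Iterations needed\\
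\hline
fixed or nested & at most $m+1$\\
recomputed only when $j$ is a power of two & at most $3m$\\
best nonincreasing radii $\theta_j=O(j^{-1/2})$ & $m^{2+o(1)}$, almost surely\\
$\theta_j=\lambda j^{-\alpha}$, $0<\alpha<1/2$ & $\Theta(m^{1/(1-2\alpha)})$, in probability\\
$\theta_j=\lambda j^{-1/2}$ & $e^{\Theta(m)}$, in probability\\
small constant radius & infinite, with probability $1-O(1/m)$\\
\hline
\end{tabular}
\end{center}
In the last four rows the ball is centered at the current empirical distribution. The lower bounds hold for all retention rules, and the upper bounds hold when everything is stored.

\section{Preliminaries}

\subsubsection*{Notation}
We write $\norm{\cdot}$ for the maximum norm, $\norm{\cdot}_1$ for the $1$-norm, $a[\ell]$ for a component of a vector $a$, and $\ones$ for the vector of ones. Vector inequalities and the positive part $[\,\cdot\,]_+$ are componentwise. The probability simplex in $\mathbb{R}^L$ is $\Delta_L$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $K,L,p,\beta$ below and, where these occur, on the radius parameters $\lambda,\alpha,\theta$.

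\subsubsection*{Conditional value-at-risk}
For $\beta\in(0,1)$ and a random loss $V$ under a distribution $\mu$, let
$\CVaR^\mu_\beta[V]=\inf_{s\in\mathbb{R}}\{s+\beta^{-1}\Eb^\mu[V-s]_+\}$.
If $V$ equals $y\ge0$ with probability $q$ and zero otherwise, then
\begin{equation}\label{eq:cvar}
\CVaR^\mu_\beta[V]=y\min\{1,q/\beta\}.
\end{equation}

\subsubsection*{Empirical distributions}
The uncertainty $w$ takes distinct values $w_1,\dots,w_L$, where $L\ge3$, and we put $d=L-1$. Its distribution $p\in\Delta_L$ has smallest entry $p_{\min}>0$ and largest entry $p_{\max}$. Independent samples arrive in batches of size $T$. Let $Z_t\in\mathbb{Z}^L$ count the occurrences of each value in the first $t$ batches, and set
\[
\ph_t=Z_t/(tT),\qquad W_t=Z_t-tTp .
\]
For $t\ge1$, $R\ge0$, and $a\in\mathbb{R}^L$, we have
\begin{align}
\Pb(\norm{Z_t-a}\le R)&\le C(1+R)^d\,t^{-d/2},\label{eq:anti}\\
\Pb(\norm{W_t}\ge R)&\le 2L\,e^{-2R^2/(tT)},\label{eq:hoef}\\
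\Eb\max_{s\le t}\norm{W_s}^d&\le Ct^{d/2}.\label{eq:mom}
\end{align}
The first bound holds because $d$ coordinates determine $Z_t$ and each multinomial probability is at most $Ct^{-d/2}$. The second is Hoeffding's inequality. The third follows from the second and Doob's inequality.

\section{Problem Statement}\label{sec:problem}

The control problem of~\cite{ZC} is to steer $x_{t+1}=f(x_t,u_t)$ from $x_S$ to an equilibrium $x_F$ while minimizing $\sum_{t\ge0}r(x_t,u_t)$, subject to
\[
x_t\in\mathcal X,\qquad u_t\in\mathcal U,\qquad \CVaR^p_\beta[g(x_t,w)]\le\delta\qquad\text{for all }t.
\]
Here $\mathcal X$ and $\mathcal U$ are compact, $r$ and $g$ are continuous, and $r\ge0$ vanishes only at $(x_F,0)$. Let $J^*$ be the optimal value. An initial trajectory, with index $0$, satisfies $g(x,w)\le\delta$ for all its states $x$ and all $w$.

Iteration $j\ge1$ uses a nonempty closed ambiguity set $\DD_j\subseteq\Delta_L$, computed from the samples seen so far. A state $x$ is \emph{$\DD_j$-safe} if $\sup_{\mu\in\DD_j}\CVaR^\mu_\beta[g(x,w)]\le\delta$. The iteration also uses a safe set $\mathcal S_j$ and a terminal cost $Q_j$. (These three objects carry the index $j-1$ in~\cite{ZC}.) At each time step, the controller sets $x_0$ to the current state, solves
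\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad&\textstyle\sum_{k=0}^{K-1}r(x_k,u_k)+Q_j(x_K)\\
\text{s.t.}\quad&x_{k+1}=f(x_k,u_k),\ \ x_k\in\mathcal X,\ \ u_k\in\mathcal U,\ \ x_k\text{ is $\DD_j$-safe}\quad(0\le k<K),\\
&x_K\in\mathcal S_j,
\end{aligned}
\end{equation}
and applies the first input of any optimizer. One sample is collected per time step.

\begin{definition}[Retention rule]\label{def:rule}
Before iteration $j$, a \emph{retention rule} selects a possibly empty tail of each earlier trajectory, such that all selected states are $\DD_j$-safe. Trajectory $0$ is always selected in full. The selection may depend on the entire past and may be randomized. Then $\mathcal S_j$ is the set of selected states, and $Q_j(x)$ is the least cost-to-go from $x$ along a selected tail. We also allow replacing $\mathcal S_j$ by its convex hull and $Q_j$ by its lower convex envelope, as in~\cite[Remark IV.1]{ZC}.\fin
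\end{definition}

Thus, selected states are safe and their successors are selected too. These are the properties behind the proof of recursive feasibility in~\cite[Proposition V.1]{ZC}. The \emph{deletion rule}, which is~\cite[Algorithm 1]{ZC}, selects the whole trajectories that have passed every test since their creation. The \emph{archive rule} selects all whole trajectories that pass the current test. We study the first iteration whose cost is less than $2J^*$.

\section{A Family of Linear Tasks}\label{sec:task}

Fix $K\ge2$ and $\beta\in(p_{\max},1)$. Put $T=K+L+1$ and $\delta=p_{\min}/(2\beta)$, and let $m\ge2T+3$ be an integer.

\begin{quote}
\emph{[Informal description of task $m$]:} A vehicle moves along a track at constant speed. It first crosses a stretch of $K$ steps, where it prefers a high lane. It enters at any height up to $m$ but can climb only one unit inside. It then passes $L$ gates, where it prefers a large offset. The offset at gate $\ell$ causes a loss when $w=w_\ell$.
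\end{quote}

The state is $x=(\chi,z,y)$. It consists of a clock $\chi=(\chi[0],\dots,\chi[T-1])$, heights $z\in\mathbb{R}^K$, and offsets $y\in\mathbb{R}^L$. The input is $u=(u^{\rm in},u^{\rm up},u^{\rm g})\in\mathcal U=[0,m]\times[0,1]\times[0,1]^L$. The dynamics are
\begin{gather*}
\chi^+[0]=0,\qquad \chi^+[s]=\chi[s-1]\ \ (1\le s<T),\qquad y^+=u^{\rm g},\\
z^+[1]=u^{\rm in},\qquad z^+[2]=z[1]+u^{\rm up},\qquad z^+[s]=z[s-1]\ \ (3\le s\le K).
\end{gather*}
The polytope $\mathcal X$ is given by $0\le\chi\le\ones$, $0\le z[s]\le m\chi[s]$, and $0\le y[\ell]\le\chi[K+\ell]$. The target is $x_F=0$, and the only nonzero entry of $x_S$ is $\chi[0]=1$. Let $g(x,w_\ell)=y[\ell]$ and
\[
r(x,u)=\sum_{s=0}^{T-1}\chi[s]+2\sum_{s=1}^K\bigl(m\chi[s]-z[s]\bigr)+u^{\rm in}+u^{\rm up}
+\frac1{2L}\sum_{\ell=1}^L\bigl(2\chi[K+\ell]-2y[\ell]+u^{\rm g}[\ell]\bigr).
\]
On $\mathcal X\times\mathcal U$, this linear cost is nonnegative and vanishes only at the origin. Trajectory $0$ uses zero inputs, so $g=0$ along it. Every trajectory reaches $x_F$ in exactly $T$ steps. We start with $T$ samples, so that $\ph_j$ is the empirical distribution available in iteration $j$.

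The state constraints force all inputs to vanish, except $u^{\rm in}$ at time $0$, $u^{\rm up}$ at time $1$, and $u^{\rm g}[\ell]$ at time $K+\ell-1$. A trajectory is therefore described by its entry height $\hin=u^{\rm in}$, its \emph{level} $h=\hin+u^{\rm up}\le m$, and the vector $y\in[0,1]^L$ of its offsets at the gates. Its cost is
\begin{equation}\label{eq:cost}
J(\hin,h,y)=T+1+2Km-2\hin-(2K-3)h-\tfrac1{2L}\norm{y}_1 .
\end{equation}
Let $(\hin_j,h_j,y_j)$ describe trajectory $j$. Let $\tau_m$ be the first iteration with cost less than $2J^*$, and $\tau_m=\infty$ if there is none.

Define the worst-case probabilities and the \emph{margins} by
\[
q_j[\ell]=\max_{\mu\in\DD_j}\mu[\ell],\qquad b_j=q_j-\ph_j .
\]
By~\eqref{eq:cvar}, the largest $\DD_j$-safe offset at gate $\ell$ is $\psi(q_j[\ell])$, where
\[
\psi(q)=\min\Bigl\{1,\frac{p_{\min}}{2\min\{q,\beta\}}\Bigr\},\qquad\psi(0)=1.
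\]
The function $\psi$ is nonincreasing, and strictly decreasing on $[p_{\min}/2,\beta]$. Call iteration $j$ \emph{regular} if all entries of $q_j$ lie in $(p_{\min}/2,\beta)$. Let $B$ be the total number of irregular iterations.

The total variation ball $\DD_j=\{\mu\in\Delta_L:\frac12\norm{\mu-\ph_j}_1\le\theta_j\}$ has $q_j[\ell]=\min\{1,\ph_j[\ell]+\theta_j\}$. The truncation at $1$ affects neither $\psi$ nor regularity. For these balls we omit it and take $b_j=\theta_j\ones$.

\begin{lemma}[Closed-loop trajectories]\label{le:loop}
Consider any retention rule. Let $\mathcal R_j$ be the set of $i<j$ whose selected tail in iteration $j$ includes time $K$. Then~\eqref{eq:mpc} is always feasible, and
\[
\hin_j=\max_{i\in\mathcal R_j}h_i,\qquad h_j=\min\{m,\hin_j+1\},\qquad y_j[\ell]=\psi(q_j[\ell]).
\]
Moreover, $\mathcal R_j\subseteq\{i<j:y_i\le y_j\}$, with equality for the archive rule.
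\end{lemma}
\begin{proof}
From any state reached in closed loop, $K$ zero inputs are admissible and lead to a state of trajectory $0$. This gives feasibility.

At time $0$ the terminal state has $\chi[K]=1$. Hence it is the time-$K$ state of some trajectory $i\in\mathcal R_j$. For this choice the objective is $J(\hin,h_i,y_i)$ with $\hin\le h_i$. It is minimized at $\hin=h_i$, with value
\[
T+1+2Km-(2K-1)h_i-\tfrac1{2L}\norm{y_i}_1 .
\]
By induction the levels $h_i$ are integers, and the last term varies by at most $1/2$. So every minimizing $i$ has the largest level. In the convex variant the objective is an average of these values over $i\in\mathcal R_j$, and the conclusion is the same.

At time $1$ the input $u^{\rm up}$ affects only the predicted states $x_1,\dots,x_{K-1}$. Its coefficient in the objective is $3-2K<0$, so it takes its largest admissible value. This gives $h_j$. At time $K+\ell-1$ the input $u^{\rm g}[\ell]$ affects only the predicted state $x_1$, which is not terminal as $K\ge2$. Its coefficient is $-1/(2L)$, so it takes the largest safe value. This gives $y_j$.

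Finally, a tail that includes time $K$ includes all gates. It is safe if and only if $y_i\le y_j$, and the same holds for the whole trajectory.
\end{proof}

Write $i\prec j$ if $i<j$ and $\ph_j+b_j\le\ph_i+b_i$. A \emph{chain} is a set of indices totally ordered by $\prec$. Let $G_n$ be the largest size of a chain in $\{1,\dots,n\}$. Neither $G_n$ nor $B$ depends on $m$ or on the retention rule.

\begin{proposition}[Progress is measured by chains]\label{pr:red}
The following hold.
\begin{enumerate}
\item For every retention rule, $\tau_m\le n$ implies $G_n+B>m/2$.
\item For the archive rule, $G_n\ge m+1$ implies $\tau_m\le n$.
\item For the deletion and archive rules, $\DD_i\supseteq\dots\supseteq\DD_{i+m}$ implies $\tau_m\le i+m$.
\end{enumerate}
\end{proposition}
\begin{proof}
An optimal trajectory has $\hin=h=m$, so $T+m+\frac12\le J^*\le T+m+1$ by~\eqref{eq:cost}. Any trajectory with $\hin=m$ therefore costs less than $2J^*$. Any trajectory with $h\le m/2$ satisfies
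\[
J-J^*\ge(2K-1)\tfrac m2-\tfrac12\ge m+T+1\ge J^*.
\]

For (i), it follows that $h_j>m/2$ for some $j\le n$. Starting from $j$, pass repeatedly to a maximizing index in Lemma~\ref{le:loop}. This gives indices $0=j_0<j_1<\dots<j_\nu=j$ with $\nu\ge h_j$ and $y_{j_1}\le\dots\le y_{j_\nu}$. By strict monotonicity of $\psi$, the regular indices among $j_1,\dots,j_\nu$ form a chain. Thus $\nu\le G_n+B$.

For (ii), $i\prec j$ implies $y_i\le y_j$, so $i\in\mathcal R_j$ and $\hin_j\ge h_i$. Hence the $k$-th element of a chain has level at least $\min\{k,m\}$, and element $m+1$ has entry height $m$. The same argument proves (iii), because $j\in\mathcal R_{j+1}$ under both rules whenever $\DD_{j+1}\subseteq\DD_j$.
\end{proof}

\section{Length of the Longest Chain}\label{sec:chains}

In this section $(b_t)$ is any sequence in $\mathbb{R}^L$. Its \emph{energy} is
\[
\EE_n=\sum_{t=1}^{n-1}\min\bigl\{1,\ t^2\norm{[b_t-b_{t+1}]_+}^2\bigr\}.
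\]
For $b_t=\theta_t\ones$ with $\theta_t=\lambda t^{-\alpha}$ and $0<\alpha\le1/2$, we have $t(\theta_t-\theta_{t+1})\le\theta_t$. In that case $\EE_n\le\sum_{t<n}\theta_t^2$. We use the quantities $v_t=t\norm{[b_t-b_{t+1}]_+}+t^{-1/2}$ and
\begin{equation}\label{eq:Y}
Y_{ij}=jT(\ph_j-\ph_i)=(Z_j-Z_i)-\tfrac{j-i}{i}Z_i=(W_j-W_i)-\tfrac{j-i}{i}W_i .
\end{equation}

\begin{lemma}[Blocks of small energy]\label{le:block}
Let $\eta\in(0,1/2]$. Then $\{1,\dots,n\}$ has a partition, depending only on $(b_t)$, $n$, and $\eta$, into at most $C\eta^{-1}(\EE_n+\log2n)$ blocks $\{a,\dots,a'\}$ with $a'\le2a$ and $\sum_{t=a}^{a'-1}v_t^2\le\eta$. If $i\prec j$ lie in the same block, then
\begin{equation}\label{eq:link}
\norm{Y_{ij}}\le2dT\sum_{t=i}^{j-1}v_t .
\end{equation}
\end{lemma}
\begin{proof}
Going from left to right, take each block as long as the condition on the sum permits. Every block but the last has $\sum_{t=a}^{a'}\min\{1,v_t^2\}>\eta$. On the other hand, $\sum_{t<n}\min\{1,v_t^2\}\le2\EE_n+2\sum_{t<n}1/t$. This bounds the number of blocks. As $v_t^2\ge1/t$, we have $\log(a'/a)\le\eta$, and so $a'\le2a$.

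If $i\prec j$, every entry of $\ph_j-\ph_i$ is at most $D=\sum_{t=i}^{j-1}\norm{[b_t-b_{t+1}]_+}$. The entries sum to zero, so $\norm{\ph_j-\ph_i}\le dD$. Now~\eqref{eq:link} follows because $j\le2t$ for every $t$ in the block.
\end{proof}

\subsection{A bound for all ambiguity sets}

By~\eqref{eq:link}, the empirical distribution must return close to an earlier value along a chain. We first show that such returns are confined to a few short intervals.

\begin{lemma}[Covering the return times]\label{le:cover}
Almost surely, for all large $n$ and all integers $1\le s\le i\le n$, the set $\{j: i\le j\le n,\ \norm{Y_{ij}}\le\sqrt s\}$ is covered by at most $M_n=C(\log n)^{d/2+2}$ intervals of $s$ consecutive integers.
\end{lemma}
\begin{proof}
By~\eqref{eq:hoef} and the Borel--Cantelli lemma, almost surely for large $n$,
\[
\norm{W_{t'}-W_t}\le\sqrt{2T(t'-t)\log n}\qquad\text{for all }0\le t<t'\le n.
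\]
Let $j$ be in the set, and choose $j'=i+ks$ with integer $k\ge0$ and $j'\le j<j'+s$. By~\eqref{eq:Y},
\[
\norm{Y_{ij'}}\le\sqrt s+\norm{W_j-W_{j'}}+\tfrac si\norm{W_i}\le R:=3\sqrt{2Ts\log n}.
\]
So $N+1$ intervals suffice, where $N$ counts the $k\in\{1,\dots,n\}$ with $\norm{Y_{i,i+ks}}\le R$.

Let $0\le k<k'$. Given the first $i+ks$ batches, $Y_{i,i+k's}$ is a known vector plus an independent copy of $Z_{(k'-k)s}$. By~\eqref{eq:anti} and $d\ge2$, the conditional probability that $k'$ is counted is at most $C(\log n)^{d/2}/(k'-k)$. Summing over increasing $\nu$-tuples gives $\Eb\binom N\nu\le\Lambda^\nu$, where $\Lambda=C(\log n)^{d/2+1}\ge1$. Since $\binom N\nu\ge(N/\nu)^\nu$ for $N\ge\nu$, we obtain $\Pb(N\ge e\Lambda\nu)\le e^{-\nu}$. Take $\nu=\lceil4\log n\rceil$, sum over the at most $n^2$ pairs $(i,s)$, and apply the Borel--Cantelli lemma again.
\end{proof}

\begin{theorem}[Pathwise energy bound]\label{th:path}
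Almost surely, for every $\epsilon>0$ there is $n_0$ such that
\[
G_n\le n^\epsilon(1+\EE_n)\qquad\text{for all }n\ge n_0\text{ and all sequences }(b_t).
\]
In particular, the margins may depend on the samples in any way.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{le:cover}, which does not involve $(b_t)$. Fix an integer $\nu>2/\epsilon$ and apply Lemma~\ref{le:block} with $\eta=n^{-1/\nu}/(2dT)^2$. Fix a block. For real $k>0$, let $H(k)$ be the largest size of a chain in the block with diameter less than $k$.

Take such a chain, with first element $i$. Each of its elements $j$ satisfies $j-i\le\min\{k,i\}$. By~\eqref{eq:link} and the Cauchy--Schwarz inequality,
\[
\norm{Y_{ij}}\le2dT\sqrt{(j-i)\eta}\le\sqrt s,\qquad\text{where } s=\bigl\lceil n^{-1/\nu}\min\{k,i\}\bigr\rceil\le i .
\]
The chain is therefore covered by at most $M_n$ intervals of diameter $s-1<kn^{-1/\nu}$. Hence $H(k)\le M_nH(kn^{-1/\nu})$. As $H(1)=1$, we get $H(n)\le M_n^\nu$. Summing over the blocks yields $G_n\le Cn^{1/\nu}M_n^\nu(\EE_n+\log2n)$, which proves the claim.
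\end{proof}

\subsection{A sharp bound}

An exponential lower bound on $\tau_m$ requires removing the factor $n^\epsilon$. We do this for the truncated geometric distribution
\[
p^\star[\ell]=(\gamma-1)\gamma^{\ell-1},\qquad\gamma=2^{1/L}.
\]
Its multiples stay away from the integer lattice (Lemma~\ref{le:dio}), which makes very close returns rare.

\begin{lemma}[Near returns at one scale]\label{le:near}
Let $L\ge8$ and $p=p^\star$. Let $1\le k\le a$ be integers, $I$ an interval of $k$ integers, and $\rho\ge k/\sqrt{2a}$. Call $(i,j)$ admissible if $i\in I$, $a\le i<j\le2a$, and $k\le j-i<2k$. Then
\[
\Pb\bigl(\norm{Y_{ij}}\le2dT\rho\text{ for some admissible }(i,j)\bigr)\le C\bigl(\rho/\sqrt k\bigr)^{d-4}.
\]
\end{lemma}
\begin{proof}
We may assume $\rho\le\sqrt k/2$, as the claim is otherwise trivial.

\emph{Case $\rho\ge1$.} Put $s=\lfloor\rho^2\rfloor\le k/4$. Cut $\{a,\dots,2a\}$ into cells of $s$ consecutive integers, the last possibly shorter. At most $Ck^2/\rho^4$ pairs of cells $(U,V)$ contain an admissible pair. Fix one, and let $i'=\max U$ and $j'=\min V$, so that $j'-i'\ge k/2$. For $i\in U$ and $j\in V$,
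\[
Y_{ij}-Y_{i'j'}=(W_j-W_{j'})+\tfrac ji(W_{i'}-W_i)+\bigl(\tfrac{j'}{i'}-\tfrac ji\bigr)W_{i'},
\qquad\bigl|\tfrac{j'}{i'}-\tfrac ji\bigr|\le\tfrac{3s}a .
\]
If one of these pairs has $\norm{Y_{ij}}\le2dT\rho$, then $\norm{Y_{i'j'}}\le R$, where
\[
R=2dT\rho+\max_{j\in V}\norm{W_j-W_{j'}}+2\max_{i\in U}\norm{W_{i'}-W_i}+\tfrac{3s}a\norm{W_{i'}} .
\]
By~\eqref{eq:mom} and $s\le a$, we have $\Eb(1+R)^d\le C\rho^d$. The increment $Z_{j'}-Z_{i'}$ is independent of $(R,Z_{i'})$. So~\eqref{eq:anti} and~\eqref{eq:Y} give $\Pb(\norm{Y_{i'j'}}\le R)\le C\rho^dk^{-d/2}$. Multiplying by $Ck^2/\rho^4$ settles this case.

\emph{Case $\rho<1$.} Fix $i\in I\cap[a,2a]$ and condition on $Z_i$. For a lag $t\in[k,2k)$, we have $Y_{i,i+t}=(Z_{i+t}-Z_i)-tTp-\frac tiW_i$. Thus $\norm{Y_{i,i+t}}\le2dT\rho$ is possible only if
\[
\dist(tTp,\mathbb{Z}^L)\le R:=2dT\rho+\tfrac{2k}a\norm{W_i}.
\]
By Lemma~\ref{le:dio}, at most $CkR^d$ lags satisfy this. By~\eqref{eq:anti}, each of them succeeds with conditional probability at most $Ck^{-d/2}$. Further, $\Eb R^d\le C\rho^d$ by~\eqref{eq:mom} and $\rho\ge k/\sqrt{2a}$. Summing over $i$ gives the bound $Ck^{2-d/2}\rho^d=C\rho^4(\rho/\sqrt k)^{d-4}$, which suffices.
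\end{proof}

\begin{theorem}[Sharp energy bound]\label{th:sharp}
Let $L\ge8$ and $p=p^\star$. For every deterministic sequence $(b_t)$ and every $n\ge1$,
\[
\Eb G_n\le C(\EE_n+\log2n).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:block} with $\eta=1/2$. The blocks are deterministic. It suffices to show that the longest chain in a block $\{a,\dots,a'\}$ has expected size at most $C$.

Redefine $v_t=0$ for $t\ge a'$. Take an interval that starts at $a$ and whose length is a power of two of at least $4a$. Call the intervals obtained from it by repeated halving \emph{dyadic}. For a dyadic interval $I$, put $\sigma_I=|I|^{-1/2}\sum_{t\in I}v_t$. By the Cauchy--Schwarz inequality, $\sigma_I\le1$.

To a pair $i<j$ in the block, assign the dyadic interval $I\ni i$ whose length $k$ satisfies $k\le j-i<2k$. Different pairs of consecutive elements of a chain receive different intervals, because the later pair starts at or after $j\ge i+k$. So every chain in the block has size at most $1+\sum_I1_{A_I}$. Here $A_I$ is the event that some pair assigned to $I$ satisfies $i\prec j$.

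Suppose that some pair $(i,j)$ is assigned to $I$, and let $k=|I|$. Then $k\le a$, and $\{i,\dots,j-1\}$ lies in the union of the dyadic intervals $I$, $I+k$, and $I+2k$. Consequently,
\[
\rho_I:=\sqrt k\,(\sigma_I+\sigma_{I+k}+\sigma_{I+2k})\ge\sum_{t=i}^{j-1}v_t\ge k/\sqrt{2a}.
\]
By~\eqref{eq:link}, Lemma~\ref{le:near}, and $d-4\ge3$,
\[
\Pb(A_I)\le C(\rho_I/\sqrt k)^{d-4}\le C(\sigma_I^3+\sigma_{I+k}^3+\sigma_{I+2k}^3).
\]
Lemma~\ref{le:dyadic} gives $\sum_I\sigma_I^3\le C$, which completes the proof.
\end{proof}

\subsection{Constructing long chains}

For $0<\alpha\le1/2$, define $\Gamma(n)=n^{1-2\alpha}$ if $\alpha<1/2$ and $\Gamma(n)=\log n$ if $\alpha=1/2$. This is the order of $\sum_{t<n}t^{-2\alpha}$.

\begin{proposition}[Matching lower bound]\label{pr:long}
Let $b_t=\theta_t\ones$ with $\theta_t=\lambda t^{-\alpha}$, where $\lambda>0$ and $0<\alpha\le1/2$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $\Pb(G_n\ge c_\epsilon\Gamma(n))\ge1-\epsilon$ for all large $n$.
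\end{proposition}
\begin{proof}
We find indices such that any two of them, $i<j$, satisfy
\begin{equation}\label{eq:nest}
\norm{\ph_j-\ph_i}_1\le\theta_i-\theta_j .
\end{equation}
This implies $i\prec j$.

\emph{Case $\alpha=1/2$.} Call $i=4^k$ good if $\norm{\ph_i-p}_1\le\theta_i/3$, that is, $\norm{W_{4^k}}_1/2^k\le\lambda T/3$. Two good indices $i<j$ have $\theta_j\le\theta_i/2$, so they satisfy~\eqref{eq:nest}. By the central limit theorem, the probability that $4^k$ is good tends to a positive constant. If $k\to\infty$ and $k'-k\to\infty$, then $(W_{4^k}/2^k,W_{4^{k'}}/2^{k'})$ converges in distribution to a pair of independent Gaussian vectors. Hence the covariance of the two events tends to zero. By Chebyshev's inequality, the fraction of good indices among $k\le\log_4n$ converges in probability to that positive constant.

\emph{Case $\alpha<1/2$.} Put $\xi=\alpha T\theta_n/2$ and $H=\lceil A/\xi^2\rceil$, with $A$ chosen below. Then $H=o(n)$. By~\eqref{eq:mom},
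\[
\Pb\bigl(\norm{W_t}_1>\xi t\text{ for some }t\ge H\bigr)
\le\sum_{k\ge0}\Pb\Bigl(\max_{t\le2^{k+1}H}\norm{W_t}_1>2^kH\xi\Bigr)\le\frac{C}{H\xi^2}\le\frac CA .
\]
Call a positive multiple $i\le n$ of $H$ good if $\norm{W_i}_1\le\xi i$ and $\norm{W_{i+t}-W_i}_1\le\xi t$ for all $t\ge H$. Each multiple fails to be good with probability at most $C/A$. Choose $A$ so large that, by Markov's inequality, at least half of the $\lfloor n/H\rfloor$ multiples are good with probability at least $1-\epsilon$. For good $i<j$, equation~\eqref{eq:Y} gives
\[
\norm{Y_{ij}}_1\le2\xi(j-i)\le\alpha T\theta_i(j-i)\le jT(\theta_i-\theta_j).
\]
The last step uses $(i/j)^\alpha\le1-\alpha(1-i/j)$. This is~\eqref{eq:nest}, and $n/H$ has order $n^{1-2\alpha}$.
\end{proof}

\section{Iteration Complexity}\label{sec:complexity}

We now return to the control tasks. By~\eqref{eq:hoef}, the total variation ball of radius $\lambda j^{-1/2}$ contains $p$ with probability at least $1-2Le^{-8T\lambda^2/L^2}$. A suitable $\lambda$ thus meets any confidence level required in~\cite{ZC}. Our main result includes this choice.

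\begin{theorem}[Exponential slowdown for every retention rule]\label{th:main}
Let $L\ge8$ and $p=p^\star$. Let $\DD_j$ be the total variation ball around $\ph_j$ of radius $\lambda j^{-\alpha}$, where $\lambda>0$ and $0<\alpha\le1/2$. For every $\epsilon>0$ there are $c_1,c_2>0$ such that, for each large $m$, the following holds with probability at least $1-\epsilon$.
\begin{enumerate}
\item If $\alpha=1/2$, every retention rule has $\tau_m>e^{c_1m}$, and the archive rule has $\tau_m\le e^{c_2m}$.
\item If $\alpha<1/2$, every retention rule has $\tau_m>(c_1m)^{1/(1-2\alpha)}$, and the archive rule has $\tau_m\le(c_2m)^{1/(1-2\alpha)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $j$, an irregular iteration has $\norm{\ph_j-p}\ge c$. Hence $\Eb B\le C$ by~\eqref{eq:hoef}. Theorem~\ref{th:sharp} gives $\Eb G_n\le C\Gamma(n)$ for $n\ge2$. With $n=\lfloor\Gamma^{-1}(c_1m)\rfloor$, Markov's inequality yields
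\[
\Pb(G_n+B>m/2)\le C(c_1+1/m).
\]
This is at most $\epsilon/2$ if $c_1$ is small and $m$ is large. Proposition~\ref{pr:red}(i) now gives the lower bounds.

For $n=\lfloor\Gamma^{-1}(c_2m)\rfloor$ with $c_2$ large, Proposition~\ref{pr:long} gives $G_n\ge m+1$ with probability at least $1-\epsilon/2$. Proposition~\ref{pr:red}(ii) gives the upper bounds.
\end{proof}

The largest entry of $p^\star$ is $2-2^{1-1/L}<2/L$. So the theorem covers any risk level $\beta$ once $L$ is large enough. It also covers the values $K=5$, $L=9$, and $\beta=0.2$ used in the simulation of~\cite{ZC}. That simulation keeps the radius constant. On our tasks, a small constant radius stops the learning altogether.

\begin{proposition}[Constant radius]\label{pr:const}
Let $L\ge6$, and let $\DD_j$ be the total variation ball around $\ph_j$ of constant radius $\theta\in[0,\beta-p_{\max})$. With probability at least $1-C/m$, every retention rule has $\tau_m=\infty$.
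\end{proposition}
\begin{proof}
Here $i\prec i+t$ holds if and only if $\ph_{i+t}=\ph_i$, that is, $Z_i/i=(Z_{i+t}-Z_i)/t$. The two sides of the last equation are independent. Condition on the side with fewer samples. By~\eqref{eq:anti}, the probability of equality is at most $C\max\{i,t\}^{-d/2}$. This is summable over $i,t\ge1$, because $d\ge5$. As $G_n-1$ is at most the number of pairs related by $\prec$, we get $\Eb\sup_nG_n\le C$. Also $\Eb B\le C$ by~\eqref{eq:hoef}. The claim follows from Markov's inequality and Proposition~\ref{pr:red}(i).
\end{proof}

The next result shows that a slowdown occurs without the special distribution and for other types of ambiguity sets.

\begin{theorem}[General distributions and ambiguity sets]\label{th:general}
Let $L\ge3$ and let $p$ have positive entries. Consider any ambiguity sets such that, almost surely, $b_j\to0$ and $\EE_n\le n^{\kappa+o(1)}$, where $\kappa\ge0$. Run all tasks on the same samples. Then, almost surely and for all retention rules,
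\[
\liminf_{m\to\infty}\frac{\log\tau_m}{\log m}\ge\frac1\kappa ,
\]
with $1/0=\infty$. In particular, the following hold almost surely.
\begin{enumerate}
\item The time $\tau_m$ grows faster than every power of $m$ for total variation or $1$-Wasserstein balls around $\ph_j$ of radius $\lambda/\sqrt j$ or $\lambda\sqrt{(\log j)/j}$. The same is true for the balls $\{\mu\in\Delta_L:\mathrm{KL}(\ph_j\Vert\mu)\le\lambda^2/j\}$.
\item We have $\tau_m\ge m^{2-o(1)}$ for total variation balls around $\ph_j$ with any nonincreasing, possibly data-dependent, radii $\theta_j=O(j^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Almost surely $q_j\to p$, so $B<\infty$. Proposition~\ref{pr:red}(i) and $G_n\le n$ show that $\tau_m\to\infty$. Fix $\epsilon>0$. If $m$ is large and $n=\tau_m$ is finite, then Theorem~\ref{th:path} gives $m/2<B+n^\epsilon(1+n^{\kappa+\epsilon})$. Letting $m\to\infty$ and then $\epsilon\to0$ proves the first claim.

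For (i), we check that $\kappa=0$ is admissible. For total variation balls, both radii give $\EE_n=O(\log^2n)$. For Wasserstein balls, let $D_\ell$ be the distance from $w_\ell$ to its nearest neighbor in the support. For large $j$ that neighbor has empirical mass at least $\theta_j/D_\ell$. Then $b_j[\ell]=\theta_j/D_\ell$, and the same bound holds.

For Kullback--Leibler balls and large $j$, the log-sum inequality shows that $b_j[\ell]$ is the positive root $b$ of $\mathrm{kl}(x,x+b)=s^2$. Here $x=\ph_j[\ell]$, $s=\lambda/\sqrt j$, and $\mathrm{kl}$ is the binary divergence. We can write $\mathrm{kl}(x,x+b)=b^2F(x,b)$ with $F$ smooth and positive near $(p[\ell],0)$. The implicit function theorem, applied to $b\sqrt F=s$, gives $b=s\phi(x,s)$ with $\phi$ smooth. Since $\norm{\ph_{j+1}-\ph_j}\le1/(j+1)$, we get $\norm{b_j-b_{j+1}}=O(j^{-3/2})$ and $\EE_n=O(\log n)$.

For (ii), use $\min\{1,x^2\}\le x$ for $x\ge0$ and summation by parts:
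\[
\EE_n\le\sum_{t<n}t(\theta_t-\theta_{t+1})\le\sum_{t<n}\theta_t=O(\sqrt n).\qedhere
\]
\end{proof}

The exponent $2$ in (ii) is best possible. Moreover, the slowdown disappears if the ball is not recentered in every iteration.

\begin{proposition}[Faster updates of the ambiguity set]\label{pr:fast}
For the deletion and archive rules, the following hold for every sample sequence.
\begin{enumerate}
\item If $\DD_1\supseteq\DD_2\supseteq\cdots$, then $\tau_m\le m+1$.
\item If $\DD_j$ is recomputed only when $j$ is a power of two, then $\tau_m\le3m$.
\item For every $\lambda>0$ there are nonincreasing radii $\theta_j\in[\frac12\lambda j^{-1/2},2\lambda j^{-1/2}]$ for which the total variation balls around $\ph_j$ give $\tau_m=O(m^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Proposition~\ref{pr:red}(iii). For (i), take $i=1$. For (ii), take for $i$ the power of two in $(m,2m]$. For (iii), let
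\[
\theta_j=\max\bigl\{\lambda2^{-k-1},\ \lambda2^{-k}-(j-4^k)4^{-k}\bigr\}\qquad\text{for }4^k\le j<4^{k+1}.
\]
These radii are nonincreasing and lie in the stated range. For large $m$, let $k$ be the least integer with $\lambda2^{k-1}\ge m$, and take $i=4^k=O(m^2)$. For $i\le j<i+m$, we have $\theta_j-\theta_{j+1}=4^{-k}\ge\frac1{j+1}\ge\frac12\norm{\ph_{j+1}-\ph_j}_1$. So these balls are nested.
\end{proof}

The devices behind (i) and (ii) are standard. Nested sets arise as running intersections of a confidence sequence, see~\cite{HRMS}, and (ii) is the doubling schedule familiar from online learning.

\begin{remark}[Nested subsequences]
In the setting of Theorem~\ref{th:main}(i), the regular members of a nested subsequence of $\DD_1,\dots,\DD_n$ form a chain. Conversely,~\eqref{eq:nest} implies $\DD_j\subseteq\DD_i$. The longest nested subsequence thus has expected length $\Theta(\log n)$. So the hypothesis of~\cite[Proposition V.3]{ZC} can be met along only logarithmically many iterations, even if they are chosen in hindsight.\fin
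\end{remark}

\begin{remark}[Scope of the bounds]
Theorem~\ref{th:path} needs $L\ge3$. For $L=2$, uniform $p$, and nonincreasing radii, the times with $\ph_j=p$ form a chain with size of order $\sqrt n$. The tasks depend on the horizon $K$, and they terminate because of the clock rather than by local one-step reachability. Definition~\ref{def:rule} excludes schemes that repair an unsafe trajectory, take convex combinations before testing, or accept violations up to a tolerance. We make no claim about those.\fin
\end{remark}

\section{Conclusions}

We showed that recentering the ambiguity ball in every iteration can turn $m+1$ iterations of learning MPC into $e^{\Theta(m)}$. No selection among past trajectories that pass the current safety test avoids this on our tasks, whereas updating the ball only at powers of two restores a linear bound. Two questions remain open: the exact growth of $\tau_m$ for $3\le L\le7$, where we proved only that it is superpolynomial, and the extension to continuous distributions.

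\begin{thebibliography}{99}
\bibitem{RB} U. Rosolia and F. Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' arXiv:1609.01387, 2016.
\bibitem{ZC} A. Zolanvari and A. Cherukuri, ``Iterative risk-constrained model predictive control: A data-driven distributionally robust approach,'' arXiv:2308.11510, 2023.
\bibitem{RLMFJ} U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' arXiv:2010.15153, 2020.
\bibitem{BVB} M. Bujarbaruah, C. Vallon, and F. Borrelli, ``Learning to satisfy unknown constraints in iterative MPC,'' arXiv:2006.05054, 2020.
\bibitem{ZC2} A. Zolanvari and A. Cherukuri, ``Wasserstein distributionally robust risk-constrained iterative MPC for motion planning: computationally efficient approximations,'' arXiv:2310.04141, 2023.
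\bibitem{ABP} O. Angel, R. Balka, and Y. Peres, ``Increasing subsequences of random walks,'' arXiv:1407.2860, 2014.
\bibitem{Kau} R. Kaufman, ``Une propri\'et\'e m\'etrique du mouvement brownien,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol. 268, pp. 727--728, 1969.
\bibitem{BP} R. Balka and Y. Peres, ``Restrictions of Brownian motion,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 352, pp. 1057--1061, 2014.
\bibitem{ET} P. Erd\H{o}s and S. J. Taylor, ``Some intersection properties of random walk paths,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 11, pp. 231--248, 1960.
\bibitem{Per} O. Perron, ``\"Uber diophantische Approximationen,'' \emph{Math. Ann.}, vol. 83, pp. 77--84, 1921.
\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' arXiv:1810.08240, 2018.
\end{thebibliography}

\appendix
\section{Auxiliary Results}

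Both lemmas below are classical in substance. The first is an instance of Perron's construction~\cite{Per}. The second is a discrete form of a Sobolev--Besov embedding.

\begin{lemma}[Multiples of $p^\star$ avoid the lattice]\label{le:dio}
For $R>0$ and an integer $H\ge1$, at most $CHR^d$ integers $t\in\{1,\dots,H\}$ satisfy $\dist(tTp^\star,\mathbb{Z}^L)\le R$.
\end{lemma}
\begin{proof}
We first show that $\varepsilon:=\dist(kp^\star,\mathbb{Z}^L)\ge ck^{-1/d}$ for every integer $k\ge1$. Let $a$ be a lattice point nearest to $kp^\star$. If $a=0$, then $\varepsilon\ge1/L$. Otherwise, consider the integer matrix $M$ defined by $Ma=(a[2],\dots,a[L],2a[1])$. It satisfies $Mp^\star=\gamma p^\star$ and $M^L=2\,\mathrm{Id}$. The polynomial $s^L-2$ is irreducible over $\mathbb{Q}$, so $a,Ma,\dots,M^da$ are linearly independent. Their determinant is a nonzero integer. For $1\le s\le d$, subtracting $\gamma^sa$ from the column $M^sa$ turns it into $(M^s-\gamma^s\mathrm{Id})(a-kp^\star)$, which has norm at most $4\varepsilon$. Since $\norm a\le2k$, we obtain $1\le Ck\varepsilon^d$.

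Now let $0\le t<t'$ both satisfy the distance condition, and note that $t=0$ does. Applying the above with $k=(t'-t)T$ and $\varepsilon\le2R$ gives $t'-t\ge cR^{-d}$. The count follows.
\end{proof}

\begin{lemma}[Dyadic sums]\label{le:dyadic}
Let $v_t\ge0$ be defined on an integer interval $I_0$ whose length is a power of two, and let $\sum_tv_t^2\le1$. For the dyadic subintervals $I$ of $I_0$, put $\sigma_I=|I|^{-1/2}\sum_{t\in I}v_t$. Then $\Sigma:=(\sum_I\sigma_I^3)^{1/3}\le2/(1-2^{-1/6})$.
\end{lemma}
\begin{proof}
For $I$ with halves $I_+$ and $I_-$, put $\omega_I=(\sigma_{I_+}-\sigma_{I_-})/\sqrt2$. Then $\sigma_{I_\pm}=(\sigma_I\pm\omega_I)/\sqrt2$, and so $\sigma_{I_+}^2+\sigma_{I_-}^2=\sigma_I^2+\omega_I^2$. Summing this identity gives $\sigma_{I_0}^2+\sum_I\omega_I^2=\sum_tv_t^2\le1$. In particular, $\sum_I|\omega_I|^3\le1$. Every dyadic interval except $I_0$ is a half of another one. By Minkowski's inequality,
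\[
\Sigma\le\sigma_{I_0}+\Bigl(2\cdot2^{-3/2}\sum_{|I|\ge2}(\sigma_I+|\omega_I|)^3\Bigr)^{1/3}\le1+2^{-1/6}(\Sigma+1).
\]
Rearranging proves the claim.
\end{proof}

\end{document}
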